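# Mean Field Variational Bayes for Sparse Signal Shrinkage: Auxiliary Variables and a Minimax Threshold at Tail Index Four for Orthonormal Designs

Claude

*Autonomous unpublished manuscript*

SUMMARY

We show that the choice of auxiliary variables can decide whether mean field variational Bayes estimates a sparse signal optimally or gains nothing, in order of magnitude, from sparsity. We study the variational mean at the global optimum, with known noise variance and a Half-Cauchy prior on the global scale. For a family of conjugate representations of the Horseshoe and Student $t$ priors, the outcome is governed by an effective tail index $\nu$. Suppose that the design is orthonormal, that $s$ of the $p$ coefficients are non-zero, with $s\to\infty$ and $s/p\to0$, and that a second parameter of the representation is large enough. If $\nu<4$, the worst-case squared error is at least of order $p$. If $\nu\ge4$, it is $\{\nu/2+o(1)\}s\log(p/s)$ in probability, so $\nu=4$ gives the exact minimax constant. Both standard representations of the Horseshoe fail. A new one, which adds Normal variables having no effect on the posterior, attains the constant. For $\nu\ge30$ we also prove a sparsity oracle inequality for every design matrix with normalized columns.

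Keywords: Auxiliary variables; Horseshoe distribution; minimax estimation; oracle inequality; Student $t$ distribution; variational approximation.

## 1 Introduction

This article asks whether ordinary mean field variational Bayes (MFVB) can estimate a sparse signal optimally when it has to learn the global scale of a continuous shrinkage prior. We find that it can, but that the answer depends on how the prior is written in terms of auxiliary variables.

Our starting point is Neville, Ormerod & Wand (2014). For the Horseshoe prior (Carvalho, Polson & Scott, 2010) and two related priors, they compared a one-level representation, Model II, with a conjugate two-level one, Model III (see also Armagan, Dunson & Clyde, 2011). They traced the poor behavior of Model III to posterior dependence among its auxiliary variables, and recommended Model II. They left open the consequences for regression with very many coefficients.

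We study that question for the model
$$
y|\beta\sim N(X\beta,I),\quad \beta_j|\sigma,b_j\overset{\text{ind.}}{\sim}N(0,\sigma^2/b_j),\quad \sigma^2|a\sim \text{IG}(\tfrac12,a^{-1}),\quad a\sim\text{IG}(\tfrac12,A^{-2}). \tag{1}
$$
Here $X$ is $n\times p$, the $b_j$ are independent and identically distributed, and $A>0$ is fixed, so that $\sigma$ is Half-Cauchy. We introduce a family of representations with two parameters, $\nu$ and $N$. It covers both the Horseshoe and Student $t$ priors. For $N\ge100\nu$ and signals with $s$ non-zero coefficients, our findings are as follows.

- For orthonormal designs and $\nu\ge4$, the worst-case squared error is asymptotically $\nu/4$ times the minimax value, in probability, as $s\to\infty$ and $s/p\to0$ (Theorem 1). No part of the prior depends on $s$ or $p$.
- For orthonormal designs and $\nu<4$, the error is at least of order $p$ even when there is no signal. Models II and III for the Horseshoe fail in the same way (Theorem 2).
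- For $\nu\ge30$ and any design with normalized columns, the prediction error is at most of order $s\log(ep/s)$ plus a term logarithmic in the coefficients. No eigenvalue or compatibility condition is needed (Theorem 3).

All three results assume known noise variance and concern the mean of $q(\beta)$ at a global maximum of the variational lower bound.

Much is known about exact posteriors for sparse normal means. Van der Pas, Szabó & van der Vaart (2017) prove adaptive near-minimax rates for the Horseshoe. Sharp constants are studied by Ghosh & Chakrabarti (2017), Song (2020) and Han (2026). On the variational side, Ray & Szabó (2022) treat spike-and-slab priors under compatibility conditions.

The closest work for continuous priors is Bai, Song & Cheng (2020). They use a $t$ prior with a deterministic scale and a $t$ variational family, and obtain squared rate $s\log(p\vee n)$ in our normalization, under a sparse eigenvalue condition. Once the scale is learned, its choice is distorted by the gap in the variational bound. Turner & Sahani (2011), Lee & Deb (2026) and Harvey, Pleiss & Hughes (2026) examine this effect in other settings. We know of no earlier minimax result for conjugate MFVB with the ordinary update of the global scale.

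Section 2 defines the representations and compares them for orthonormal designs. Section 3 treats arbitrary designs. Appendix A collects background results, Appendix B derives the variational objective, and Appendices C and D contain the proofs.

## 2 Auxiliary Variable Models

In each model, the variational density has an unrestricted factor $q(\beta)$ and a separate factor for every other scalar variable. We write $\widehat\beta$ for the mean of $q(\beta)$ at any global maximizer of the lower bound. Gamma distributions are parametrized by shape and rate.

### 2.1 Horseshoe Distribution

Table 1 lists three representations of the Horseshoe prior. The first two are those of Neville *et al.* (2014).

| Model II | Model III | Model IV |
|---|---|---|
| $p(b)=\pi^{-1}b^{-1/2}(1+b)^{-1}$ | $b\mid c\sim\text{Gamma}(\frac12,c)$ | $b,c$ as in Model III |
| | $c\sim\text{Gamma}(\frac12,1)$ | $u_l\mid b\sim N(0,1/b),\ \ u_l'\mid u_l\sim N(u_l,1),\ \ l\le k_1$ |
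| | | $\zeta_l\sim N(0,1),\ \ \zeta_l'\mid\zeta_l,b\sim N(\zeta_l,1/b),\ \ l\le k_2$ |

Table 1: *Representations of the Horseshoe prior. Each coefficient has its own independent copy of the variables shown.*

The new variables in Model IV have no observed descendants, so they integrate out. All three models therefore have the same posterior distribution for $(\beta,\sigma)$.

Model IV is conjugate and costs no more per iteration than Model III. Write $\mu_{q(\cdot)}$ for means under $q$. The new Normal factors are centered at zero, and the only change to the coordinate ascent scheme is
$$
\mu_{q(b_j)}\leftarrow\frac{2+k_1+k_2}{\mu_{q(1/\sigma^2)}\mu_{q(\beta_j^2)}+2\mu_{q(c_j)}+(k_1+k_2)/(1+\mu_{q(b_j)})+k_2/\mu_{q(b_j)}}.
$$
For this model we put
$$
\nu=1+k_1,\qquad N=2+k_1+k_2.
$$
Model III is the case $(\nu,N)=(1,2)$.

### 2.2 Student $t$ Distribution

Model T is the usual representation $b_j\sim\text{Gamma}(\nu/2,\nu/2)$ of the $t$ prior with $\nu>0$ degrees of freedom. For it we put $N=\infty$.

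### 2.3 A Common Form for the Lower Bound

Let $\rho=\nu/N$ and $\omega=1-\rho$, and define
$$
h(v)=\frac\nu2\left\{\log v+\frac1\rho\log\Big(1-\rho+\frac\rho v\Big)\right\},\qquad v>0. \tag{2}
$$
When $\rho=0$ this means $h=\nu h_1$, where $h_1(v)=\frac12(\log v+v^{-1}-1)$. For $\gamma\in(0,\infty)^p$, put
$$
V(\gamma)=I+X\,\text{diag}(\gamma)X^T,\qquad \ell(\gamma)=-\tfrac12y^TV(\gamma)^{-1}y-\tfrac12\log\det V(\gamma).
$$

**Result 1.** *For Models III, IV and T, we have $\widehat\beta=\text{diag}(\widehat\gamma)X^TV(\widehat\gamma)^{-1}y$, where $(\widehat\gamma,\widehat w)$ maximizes*
$$
\mathcal L(\gamma,w)=\ell(\gamma)-\sum_{j=1}^ph(\gamma_j/w)-\kappa(w),\qquad \kappa(w)=\log\cosh\{\tfrac12\log(w/w_A)\}. \tag{3}
$$
*The constant $w_A>0$ depends only on $A$ and the representation. The same holds for Model II with a different penalty $h\ge0$, which satisfies $h(v)\le\frac12\log v$ for $v\ge1$.*

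The derivation is in Appendix B. Reductions of variational Bayes to a penalized marginal likelihood are well known; see Palmer *et al.* (2006) and Wipf, Rao & Nagarajan (2011).

### 2.4 Theoretical Comparison of the Models

Suppose that $X^TX=I$ and that the data satisfy $y\sim N(X\theta,I)$. Let $\Theta_s$ be the set of vectors in $\mathbb R^p$ with at most $s$ non-zero entries. As $s/p\to0$, the minimax squared error over $\Theta_s$ is asymptotic to $2s\log(p/s)$. This holds both in expectation (Donoho *et al.*, 1992) and in probability (Su & Candès, 2016).

**Theorem 1.** *Consider Model IV or T with fixed $\nu\ge4$ and $N\ge100\nu$. Let $X^TX=I$, $s\to\infty$ and $s/p\to0$. For every $\eta\in(0,1)$,*
$$
\sup_{\theta\in\Theta_s}P_\theta\Big\{\|\widehat\beta-\theta\|^2>(1+\eta)\frac\nu2\,s\log(p/s)\Big\}\to0
$$
*and*
$$
\sup_{\theta\in\Theta_s}P_\theta\Big\{\|\widehat\beta-\theta\|^2>(1-\eta)\frac\nu2\,s\log(p/s)\Big\}\to1.
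$$

Hence the minimax constant is attained by the $t_4$ prior, and by the Horseshoe prior under Model IV with $k_1=3$ and $k_2\ge395$. The sizes of the non-zero coefficients are unrestricted. The next theorem shows that four is the exact threshold.

**Theorem 2.** *Consider Model II, Model III, or Model IV or T with $\nu<4$ or $\nu\omega<2$. There is a constant $c>0$ with the following property. If $X^TX=I$, $p\to\infty$, and $\theta\in\Theta_s$ satisfies $s+\sum_j\log(1+\theta_j^2)=o(p)$, then*
$$
P_\theta(\|\widehat\beta-\theta\|^2\ge cp)\to1.
$$

Both kinds of pair in Model IV are therefore needed: $k_1<3$ gives $\nu<4$, while $k_2=0$ gives $\nu\omega<1$.

Here is a heuristic for the number four. For small $w$, a noise coordinate loses an amount of order $w^2$ from (3) on average. With probability roughly $w^{\nu/2}$, it is instead fitted as a signal and makes a gain. If $\nu<4$ the gains win, and noise alone keeps $w$ away from zero. If $\nu\ge4$, then $s$ signals raise $w$ to about $(s/p)^{1/2}$. Fitting a coordinate then costs $(\nu/2)\log(1/w)=(\nu/4)\log(p/s)$. At $\nu=4$ this matches, on the residual sum of squares scale, the penalty $2s\log(p/s)$ studied by Abramovich *et al.* (2006) and Wu & Zhou (2013).

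Coordinate ascent need not find a global maximum. For orthonormal designs, however, global maximization is a one-dimensional search over $w$. Given $w$, each optimal $\gamma_j$ is a root of the cubic
$$
\nu\omega(\gamma-w)(1+\gamma)^2=\gamma\{(X^Ty)_j^2-1-\gamma\}\{w+\omega(\gamma-w)\}.
$$

### 2.5 Conclusion

Integrating out variables cannot increase Kullback-Leibler divergence. The optimized lower bound for Model II is thus at least that for Model III, which is at least that for Model IV. Yet, in the setting of Section 2.4, only Model IV can give a minimax estimator.

The reason is that MFVB pays a price for ignoring the dependence within each new pair, and this price varies with $b_j$. Appendix B shows that its effect is the same as that of applying Model III to a prior with lighter tails and no pole at zero. We do not claim that Model IV approximates the Horseshoe posterior well. For point estimation, however, posterior dependence among auxiliary variables can be the remedy.

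## 3 Sparse Signal Regression with an Arbitrary Design

We now allow any relationship between $n$ and $p$, any correlation among the predictors, and a mean vector outside the column space of $X$. This includes wavelet regression at irregularly spaced points.

**Theorem 3.** *Consider Model IV or T with $\nu\ge30$ and $N\ge100\nu$. There is a constant $C$, depending only on $(\nu,N,A)$, for which the following holds. Let the columns of $X$ have norm at most one, and let $y\sim N(f,I)$ with $f\in\mathbb R^n$. For every $1\le s\le p$, $\theta\in\Theta_s$ and $x>0$, with probability at least $1-e^{-x}$,*
$$
\|X\widehat\beta-f\|^2\le C\Big\{\|X\theta-f\|^2+s\log(ep/s)+\sum_{j=1}^p\log(1+\theta_j^2)+x\Big\}.
$$

Suppose that $f=X\theta$ and that the $|\theta_j|$ are bounded by a fixed power of $ep/s$. The expected prediction error is then $O\{s\log(ep/s)\}$. Orthonormal designs show that no estimator has a smaller order uniformly over designs. Bounds with similar logarithmic terms were obtained by Dalalyan & Tsybakov (2008) for exponentially weighted aggregates, which require exact integration.

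The main step of the proof bounds the maximum over the local variances by an exact spike-and-slab marginal likelihood. The slab weights are proportional to squared ridge leverages. Their sum is smaller than the loss that the ridge fit suffers on pure noise, whatever the design.

The constants 30 and 100 are not optimized, and we do not know whether Theorem 3 extends to every $\nu\ge4$. We make no claim about credible sets, unknown noise variance, or efficient global maximization for general $X$.

## Appendix A: Background

Throughout the appendices, $Z\sim N(0,1)$. The letters $c$ and $C$ denote positive constants that may depend on the model and may change between occurrences.

### A.1 Properties of the penalties

Differentiating (2) gives
$$
vh'(v)=\frac\nu2\,\frac{\omega(v-1)}{1+\omega(v-1)},\qquad h(1)=0. \tag{4}
$$

**Result 2.** *The penalty (2) has the following properties.*

*(a) It is positive for $v\ne1$, tends to infinity at $0$ and $\infty$, and is non-decreasing in each of $\nu$ and $\omega$. Also $vh'(v)\le\nu/2$ and $h(1+\delta)=\nu\omega\delta^2/4+O(|\delta|^3)$.*

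*(b) For $v\ge1$, we have $h'(v)\ge\nu\omega h_1'(v)$ and $\frac\nu2\log v-C\le h(v)\le\frac\nu2\log v$.*

*(c) If $\nu\omega>\rho$ and $0\le\eta\le1$, then*
$$
\sup_{0<v\le1}\{\tfrac12\eta\log(1/v)-h(v)\}\le\frac{\eta^2}{4(\nu\omega-\rho)}.
$$

*Proof.* Parts (a) and (b) follow from (2) and (4). In (c), the maximizer solves $\omega(1-v)=\eta/(\nu+\eta)$, so that $\log(1/v)\le(1-v)/v\le\eta/(\nu\omega-\rho)$. The supremum vanishes at $\eta=0$ and has derivative $\frac12\log(1/v)$ in $\eta$. Integration gives the bound. ∎

The function $\kappa$ is non-negative and $\frac12$-Lipschitz in $\log w$. It lies between $\frac12|\log(w/w_A)|-\log2$ and $\frac12|\log(w/w_A)|$. Since $\ell\le0$, the maximum of (3) with penalty (2) is attained.

### A.2 A univariate inequality

For $0<H<1$ and $\delta>-1$, define
$$
f_\delta(y)=(1+H\delta)^{-1/2}\exp\Big\{\frac{H\delta y^2}{2(1+H\delta)}\Big\},\qquad \alpha_\delta=\frac H{2(1+H\delta)}.
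$$
Then $\partial_\delta\log f_\delta(y)=\alpha_\delta\{y^2/(1+H\delta)-1\}$. Integrating the positive part of a derivative gives
$$
\sup_{\delta\ge0}f_\delta(y)e^{-h(1+\delta)}\le1+\int_0^\infty\alpha_\delta\Big\{\frac{y^2}{1+H\delta}-1-\frac{h'(1+\delta)}{\alpha_\delta}\Big\}_+f_\delta(y)e^{-h(1+\delta)}\,d\delta. \tag{5}
$$
Under the substitution $x=\delta/(1+\delta)$, Result 2(b) yields
$$
\alpha_\delta\,d\delta=\frac{H\,dx}{2(1-x)(1-x+Hx)},\qquad \frac{h'(1+\delta)}{\alpha_\delta}\ge\frac{\nu\omega}H\,x(1-x+Hx). \tag{6}
$$

### A.3 A uniform law of large numbers

Let $\phi(z,t)$ be measurable in $z$ and continuous in $t$ on a compact interval, with $E\sup_t|\phi(Z,t)|<\infty$. Then averages of $\phi(Z_i,t)$ over independent copies of $Z$ converge to $E\phi(Z,t)$ almost surely, uniformly in $t$ (Jennrich, 1969).

## Appendix B: Derivation of Result 1

Fix $\mu_j=E_q(b_j)$ and $\tau=E_q(\sigma^{-2})$, and put $\gamma_j=1/(\tau\mu_j)$. The optimal $q(\beta)$ is the posterior under the prior $N\{0,\text{diag}(\gamma)\}$. Up to a constant, the terms involving $\beta$ contribute
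$$
\ell(\gamma)+\tfrac12\sum_j(E_q\log b_j-\log\mu_j)+\tfrac p2(E_q\log\sigma^{-2}-\log\tau). \tag{7}
$$
We use two standard facts.

- Among densities on $(0,\infty)$ with mean $\mu$, the entropy plus $(\lambda-1)E\log b$ has maximum $\lambda\log\mu+\text{const}$, attained by a Gamma density.
- For positive definite $\Lambda$, the entropy minus $\frac12E(u^T\Lambda u)$ has maximum $-\frac12\sum_i\log\Lambda_{ii}+\text{const}$ over product densities.

### B.1 Models III, IV and T

More generally, let $b|c\sim\text{Gamma}(\lambda_1,c)$ and $c\sim\text{Gamma}(\lambda_2,1)$. Assign all powers of $b$ to the factor $q(b)$. For a given mean $\mu$, the optimized contributions are, up to constants:

- $-(\lambda_1+\lambda_2)\log(1+\mu)$ from $c$;
- $-\frac12\log(1+\mu)$ from each pair $(u_l,u_l')$;
- $-\frac12\log\{\mu(1+\mu)\}$ from each pair $(\zeta_l,\zeta_l')$;
- $\{\lambda_1+(k_1+k_2)/2\}\log\mu$ from $b$, including its term in (7).

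Their sum is $\frac\nu2\log\mu-\frac N2\log(1+\mu)$, where $\nu=2\lambda_1+k_1$ and $N=2\lambda_1+2\lambda_2+k_1+k_2$. Thus the pairs act as if $k_1/2$ and $k_2/2$ had been added to the two shape parameters. The sum is largest at $\mu_0=\nu/(N-\nu)$, and equals $\text{const}-h(\mu_0/\mu)$.

For Model T the sum is $\frac\nu2(\log\mu-\mu)$. This has the same form, with $\mu_0=1$.

### B.2 Model II

Let $\pi$ denote the prior density of $b$. The contribution is minus the infimum, over $q$ with mean $\mu$, of
$$
J(q)=\text{KL}(q\|\pi)+\tfrac12(\log E_qb-E_q\log b).
$$
Since $\frac12\log\mu=\min_{t>0}\{t\mu-\frac12\log(2et)\}$,
$$
\inf_qJ(q)=-\log\sup_{t>0}\int(2etb)^{1/2}e^{-tb}\pi(b)\,db.
$$
The integral is continuous in $t$ and vanishes at $0$ and $\infty$. Hence $J$ has a minimizer $q_0$, with mean $\mu_0$ say. Define $h(v)$ as the infimum of $J(q)-J(q_0)$ over $q$ with mean $\mu_0/v$. For $v\ge1$, taking $q$ to be the law of $b/v$ under $q_0$ gives
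$$
h(v)\le\tfrac12\log v+E_{q_0}\log\frac{1+b/v}{1+b}\le\tfrac12\log v.
$$

### B.3 The global scale

Optimizing $q(\sigma^2)$ and $q(a)$ for given $\tau$ contributes $\frac12\log\tau-\log(\tau+A^{-2})+\text{const}$. Put $w=1/(\tau\mu_0)$ and $w_A=A^2/\mu_0$. The contribution is then $\text{const}-\kappa(w)$, and $\mu_0/\mu_j=\gamma_j/w$. This proves Result 1. ∎

## Appendix C: Proofs of Theorems 1 and 2

Replacing $y$ by $X^Ty$, we may assume that $y_j=\theta_j+\varepsilon_j$ with independent standard Normal errors. Write
$$
r=\frac\gamma{1+\gamma},\qquad H=\frac w{1+w},\qquad \ell_1(y,\gamma)=\tfrac12ry^2-\tfrac12\log(1+\gamma),
$$
$$
F(y,w)=\sup_{\gamma>0}\{\ell_1(y,\gamma)-h(\gamma/w)\}.
$$
Then $\widehat w$ maximizes $\sum_jF(y_j,w)-\kappa(w)$, and $\widehat\beta_j=\widehat r_jy_j$. We have $F(y,w)=\ell_1(y,w)+G(y,w)$, where
$$
G(y,w)=\sup_{\delta>-1}\{\log f_\delta(\sqrt{1-H}\,y)-h(1+\delta)\}\ge0.
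$$
Also
$$
E\ell_1(Z,w)=\tfrac12\{H+\log(1-H)\}=-\Big(\frac{H^2}4+\frac{H^3}6+\frac{H^4}8+\cdots\Big). \tag{8}
$$
Let $S$ be a set of size $s$ containing the support of $\theta$. Sections C.1–C.3 assume that $\nu\ge4$ and $\rho\le0.01$.

### C.1 The expected objective for a noise coordinate

**Result 3.** *For every $w>0$, $EF(Z,w)\le-0.009H^2$.*

*Proof.* By Result 2(a), it suffices to treat $\nu=4$ and $\rho=0.01$. Put $Y=\sqrt{1-H}\,Z$. Let $G_-$ and $G_+$ be the suprema defining $G(Z,w)$, restricted to $\delta\le0$ and $\delta\ge0$ respectively. Both are non-negative, so $G\le G_-+G_+$.

For $v=1+\delta\le1$ we have $v\le1+H\delta\le1$. The derivative of $\log f_\delta(Y)$ with respect to $\log(1/v)$ is therefore at most $\frac12H(1-Y^2)_+$. Result 2(c) gives $G_-\le H^2(1-Y^2)_+^2/15.8$. Bounding the density of $Y$ by its maximum,
$$
E(1-Y^2)_+^2\le\min\Big\{1,\frac{16}{15\sqrt{2\pi(1-H)}}\Big\}\le0.43+H.
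$$
The last step uses convexity on $[0,0.57]$ and is trivial for larger $H$. Hence
$$
EG_-\le H^2(0.0273+0.064H). \tag{9}
$$

For $G_+$ we use $G_+\le e^{G_+}-1$ and (5). For $\delta\ge0$ and $t\ge1$,
$$
E\Big[\Big(\frac{Y^2}{1+H\delta}-t\Big)_+f_\delta(Y)\Big]\le E(Y^2-t)_+\le0.484(1-H)\exp\Big[-\frac12\Big\{\frac t{1-H}-1\Big\}\Big]. \tag{10}
$$
For the first inequality, substitute $y=\sqrt{1+H\delta}\,y'$. The weighted density becomes that of $Y$ multiplied by $\exp(-wH\delta y'^2/2)\le1$. For the second, note that $E(Z^2-1)_+=\sqrt{2/(\pi e)}<0.484$, and that $e^{z/2}$ times the density of $Z^2$ at $z$ is decreasing.

In the variable $x$ of (6),
$$
e^{-h}=(1-x)^2(1-\rho x)^{-2/\rho}\le(1-x)^2\exp(2x+\rho x^2/\omega).
$$
Put $B=2\omega/\{H(1-H)\}$ and $b=1/(B-2)$. Since $BH\ge2\omega$,
$$
2x+\rho x^2/\omega-Bx(1-x+Hx)\le-x(1-x)/b+0.031.
$$
Moreover $b\le0.506H$, because $0.506(1.98-2H+2H^2)\ge1-H$. Combining (5), (6) and (10), and using $0.242e^{0.031}<\frac14$, we obtain
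$$
EG_+\le\frac H4e^{-H/2}\int_0^1\frac{(1-H)(1-x)}{1-x+Hx}\,e^{-x(1-x)/b}\,dx. \tag{11}
$$
On $[0,\frac12]$ the fraction is at most $1-H$. On $[\frac12,1]$, replace $x$ by $1-x$. The fraction becomes $z/(1+z)\le(1+z)/4$, with $z=(1-H)x/H$. The integral in (11) is therefore at most
$$
(\tfrac54-H)I_0+\frac{1-H}{4H}I_1,\qquad I_k=\int_0^{1/2}x^ke^{-x(1-x)/b}\,dx.
$$
Use $x(1-x)\ge3x/4$ on $[0,\frac14]$, and $e^{-z}\le4e^{-2}z^{-2}$ on $[\frac14,\frac12]$. This gives
$$
I_1\le\{\tfrac{16}9+4e^{-2}(\log3+\tfrac23)\}b^2\le2.75b^2\le0.705H^2.
$$
Direct integration gives $I_0-2I_1\le b$, so $I_0\le0.506H+1.41H^2$. Consequently
$$
EG_+\le\frac{H^2}4\,\frac{0.81+1.09H}{1+H/2}\le H^2(0.2025+0.172H).
$$
Together with (8) and (9), this yields
$$
EF(Z,w)\le-H^2(0.02-0.074H+0.125H^2)\le-0.009H^2.\qquad∎
$$

### C.2 Uniform control of the noise coordinates

Let $\gamma=wv$ attain $F(y,w)$. If $v\ge1$ then $0\le G(y,w)\le ry^2/2-h(v)$. Hence, by Result 2(b), for every value of $v$,
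$$
\max(v^2,v^{\nu/2})\le Ce^{ry^2/2}. \tag{12}
$$
Since $r=wv(1-r)$ and $(1+z)^2e^{-z/2}$ is bounded on $z\ge0$,
$$
r^2\le Cw^2(1-r)^2e^{ry^2/2}\le\frac{Cw^2e^{y^2/2}}{(1+y^2)^2}. \tag{13}
$$
Put $\Xi(y)=e^{y^2/2}/(1+y^2)$, so that $E\,\Xi(Z)<\infty$. We claim that
$$
r^2y^2\le Cw^2\,\Xi(y)\quad\text{and}\quad G(y,w)\le Cw^2\,\Xi(y). \tag{14}
$$
The first bound follows from (13). For the second there are four cases.

- If $v\le1$, then $G\le H^2/15$, as in Section C.1.
- If $1<v\le2$, then $G\le\frac12H(v-1)y^2-c(v-1)^2\le CH^2y^4$.
- If $v>2$ and $r\le\frac12$, then $h(2)\le ry^2/2$. By (13), $G\le ry^2/2\le Cr^2y^4\le Cw^2y^4e^{y^2/4}$.
- If $v>2$ and $r>\frac12$, then $G\le e^G\le Cv^{-2}e^{ry^2/2}\le Cw^2(1-r)^2e^{ry^2/2}$, which is bounded as in (13).

For fixed $y$, the maximizing $v$ stays in a compact subset of $(0,\infty)$ as $w$ varies. Indeed, $h(v)\le y^2/2$ if $v\ge1$. If $v\le1$, then $h(v)\le\frac12\log(1/v)$, whereas $h(v)/\log(1/v)\to\nu\omega/(2\rho)>\frac12$ as $v\to0$. Thus $G$ is continuous in $w$.

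On this compact set, $h(1+\delta)\ge c\delta^2$ and, as $w\to0$,
$$
\log f_\delta(\sqrt{1-H}\,y)=\tfrac12H\delta(y^2-1)+O(H^2|\delta|). \tag{15}
$$
So the maximizer has $\delta=O(H)$, and $G/H^2\to(y^2-1)^2/(4\nu\omega)$. By (14), the law in Section A.3 applies to $G/H^2$ on $0\le w\le10$.

Let $U(w)=\sum_{j\notin S}F(\varepsilon_j,w)$ and $D=\sum_{j\notin S}(\varepsilon_j^2-1)=O_P(\sqrt p)$. By Result 3, with probability tending to one, for all $w\le10$,
$$
U(w)\le\tfrac12HD-0.008(p-s)H^2\le CD^2/p-0.004(p-s)H^2.
$$
For $w\ge10$, use $F(y,w)\le y^2/2-\frac12\log(1+w)+\frac1{15}$. With probability tending to one, this gives $U(w)\le-\frac15(p-s)\log(1+w)$ for all such $w$.

Put $w_*=(s/p)^{1/2}$ and $\psi(w)=\min\{w^2,\log(1+w)\}$. Since $s\to\infty$, we conclude that, with probability tending to one,
$$
U(w)\le s-cp\,\psi(w)\ \text{ for all }w>0,\qquad U(w_*)\ge-s. \tag{16}
$$
The second bound follows from $F\ge\ell_1$ and (8). The probability of (16) does not depend on $\theta$.

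### C.3 Proof of Theorem 1

Work on the event (16), and write $L=\log(p/s)$.

*The global scale.* Since $vh'(v)\le\nu/2$, we have $F(y,w)-F(y,w_*)\le\frac\nu2\log(w/w_*)$ for $w\ge w_*$. If $\widehat w\ge w_*$, optimality and (16) give
$$
cp\,\psi(\widehat w)\le2s+\tfrac12(\nu s+1)\log(\widehat w/w_*).
$$
As $sL=o(p)$, this excludes $\widehat w\ge1$ for large $p$. For $w<1$ we have $\psi(w)\ge w^2\log2$. Thus $z=\widehat w/w_*$ satisfies $cz^2\le2+\nu\log z$. In all cases, therefore,
$$
\widehat w\le Cw_*. \tag{17}
$$

*Coordinates outside $S$.* By (14) and (17),
$$
\sum_{j\notin S}\widehat\beta_j^2\le C\frac sp\sum_{j\notin S}\Xi(\varepsilon_j)=O_P(s).
$$

*Coordinates in $S$.* Define
$$
R(y,w)=\tfrac12y^2-F(y,w)-\tfrac12(\nu+1)\log(1+y^2).
$$
The choice $\gamma=1+y^2$ shows that $R(y,w_*)\le\nu L/4+1$.

Put $x_j=y_j^2/(1+\widehat\gamma_j)$. Since $\widehat w\le1$, Result 2 gives $h(\widehat\gamma_j/\widehat w)\ge\frac\nu2\log(1+\widehat\gamma_j)-C$. Also $1+y_j^2\le(1+\widehat\gamma_j)(1+x_j)$. Hence, for any fixed $\eta'\in(0,1)$,
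$$
R(y_j,\widehat w)\ge\tfrac12x_j-\tfrac12(\nu+1)\log(1+x_j)-C\ge\tfrac12(1-\eta')x_j-C_{\eta'}.
$$
Optimality and (16) give $\sum_{j\in S}R(y_j,\widehat w)\le\sum_{j\in S}R(y_j,w_*)+2s+\kappa(w_*)$, and $\kappa(w_*)\le L/4+C$. As $(y_j-\widehat\beta_j)^2\le x_j$, it follows that
$$
(1-\eta')\sum_{j\in S}(y_j-\widehat\beta_j)^2\le\tfrac\nu2sL+C_{\eta'}s+\tfrac12L.
$$
Both $s$ and $L$ tend to infinity, and $\sum_{j\in S}\varepsilon_j^2=O_P(s)$. The triangle inequality, with $\eta'$ small, proves the first assertion uniformly over $\Theta_s$.

*The lower bound.* Take $\theta_j^2=(1-\eta/2)\nu L/2$ for $j\in S$. All but $o_P(s)$ of these coordinates have $|\varepsilon_j|\le L^{1/4}$, and so $y_j^2\le(1-\eta/4)\nu L/2$ for large $p$. For them, (12) and (17) give
$$
\widehat\gamma_j^{\,\nu/2}\le C\exp(-\nu L/4+y_j^2/2)\le Ce^{-\eta\nu L/16}\to0.
$$
Thus $\widehat\beta_j/\theta_j\to0$ uniformly over these coordinates. The squared error is at least $\{1-o_P(1)\}(1-\eta/2)\nu sL/2$, which proves the second assertion. ∎

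### C.4 Proof of Theorem 2

In every case $h\ge0$, and $h(v)\le\frac\nu2\log v$ for $v\ge1$, where we set $\nu=1$ for Model II. We first show that $EF(Z,w)>0$ for small $w$.

Suppose that $\nu<4$. Fix $\gamma$ and $r'$ with $\nu/4<r'<\gamma/(1+\gamma)$. For small $w$, on the event $Z^2\ge(\nu/r')\log(1/w)$,
$$
G(Z,w)\ge\ell_1(Z,\gamma)-\ell_1(Z,w)-h(\gamma/w)\ge1.
$$
This event has probability $w^{\nu/(2r')+o(1)}\gg w^2$. So $EG$ outweighs (8).

Suppose instead that $\nu\omega<2$. Choosing $\delta=H(y^2-1)/(\nu\omega)$ in (15) and applying Fatou's lemma gives $\liminf_{w\to0}EG/H^2\ge1/(2\nu\omega)>\frac14$. Again $EG$ outweighs (8).

Fix $w_1<1$ with $M=EF(Z,w_1)>0$. The choice $\gamma=1+y^2$ gives $F(y,w_1)\ge y^2/2-C\{1+\log(1+y^2)\}$. By the hypothesis on $\theta$ and the law of large numbers,
$$
\sum_jF(y_j,w_1)-\kappa(w_1)\ge\tfrac12\sum_{j\in S}y_j^2+Mp-o_P(p).
$$
On the other hand, $h,\kappa\ge0$, so the maximum of the objective is at most $\frac12\sum_{j\in S}y_j^2+\frac12\sum_{j\notin S}\widehat\beta_j\varepsilon_j$. The Cauchy-Schwarz inequality now gives $\sum_{j\notin S}\widehat\beta_j^2\ge\{4M^2-o_P(1)\}p$. ∎

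## Appendix D: Proof of Theorem 3

### D.1 Domination by a spike-and-slab likelihood

Bounding a penalized maximum likelihood by a mixture is an idea from universal coding; see Miyaguchi & Yamanishi (2019). We need a version whose excess mass is quadratic in the leverages.

**Result 4.** *Let $B$ be a matrix whose columns have squared norms $H_1,\dots,H_p<1$. Let $\xi$ be a centered Normal vector with covariance at most $I$. Define*
$$
e^{\mathcal G}=\sup_{\delta\in[0,\infty)^p}e^{-24\sum_jh_1(1+\delta_j)}\int\exp(\xi^TBu-\tfrac12\|Bu\|^2)\prod_jN(du_j;0,\delta_j).
$$
*Then $Ee^{\mathcal G}\le\exp(0.19\sum_jH_j^2)$.*

*Proof.* First fix $H\in(0,1)$. Apply (5) with $h=24h_1$, and use $z_+\le\frac52e^{2z/5-1}$. Note that
$$
f_\delta(y)\exp\Big\{\frac{2y^2}{5(1+H\delta)}\Big\}=\sqrt5\int e^{yt-t^2/2}\,N(dt;0,4+5H\delta).
$$
It follows that there is a measure $\Pi_H$, not depending on $y$, such that
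$$
e^{-24h_1(1+\delta)}\int e^{yt-t^2/2}N(dt;0,H\delta)\le\int e^{yt-t^2/2}\,\Pi_H(dt)\qquad(y\in\mathbb R,\ \delta\ge0). \tag{18}
$$
It consists of a unit atom at zero and a Normal mixture. To bound the mass of the mixture, use (6) with $\nu\omega=24$, together with $e^{-h}=\{(1-x)e^x\}^{12}$ and $(1-x)e^x\le e^{-x^2/2}$. The mass is at most
$$
\frac{5\sqrt5}{2e^{7/5}}\,\frac H2\int_0^1\exp\Big\{-\frac{7.6}Hx(1-x)-12.6x^2\Big\}dx\le\frac{1.379(1+e^{-3.15})}{7.6}H^2\le0.19H^2.
$$
Here we split the integral at $\frac12$ and used $x(1-x)\ge\frac12\min(x,1-x)$.

Columns with $H_j=0$ can be dropped. With the other coordinates fixed, the integrand in Result 4 is a positive multiple of $e^{yt-t^2/2}$, where $t=\sqrt{H_j}\,u_j$ and $y$ is some real number. By (18) and Tonelli's theorem, we may therefore replace the penalized Normal measures, one at a time, by rescaled copies of the $\Pi_{H_j}$. The resulting upper bound does not depend on $\delta$. Since $E\exp(\xi^TBu-\frac12\|Bu\|^2)\le1$ for each $u$, its expectation is at most $\prod_j(1+0.19H_j^2)$. ∎

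### D.2 An inequality at a fixed global scale

Assume for now that $y=X\theta+\varepsilon$ with $\varepsilon\sim N(0,I)$. Let $P$ be the projection onto the orthogonal complement of the columns of $X$ in the support of $\theta$. Put $\tilde X=PX$, with columns $\tilde x_j$, and $\tilde\varepsilon=P\varepsilon=Py$. Define
$$
\tilde V(\gamma)=I+\tilde X\,\text{diag}(\gamma)\tilde X^T,\qquad Q(\gamma)=\tilde\varepsilon^T\tilde V(\gamma)^{-1}\tilde\varepsilon,
$$
$$
\tilde\ell(\gamma)=\tfrac12\{\|\tilde\varepsilon\|^2-Q(\gamma)-\log\det\tilde V(\gamma)\}.
$$
The determinant is a multi-affine polynomial in $\gamma$ with non-negative coefficients. Hence $\log\det\tilde V$ is convex in $(\log\gamma_j)_j$. Its partial derivatives in these variables are $\gamma_j\tilde x_j^T\tilde V^{-1}\tilde x_j\in[0,1)$.

Fix $w$ and $\gamma$. Set $v_j=\gamma_j/w$, $v_j^+=\max(v_j,1)$, $\gamma_j^+=wv_j^+$ and $\gamma^0=(w,\dots,w)$. Write $V_0=\tilde V(\gamma^0)$ and
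$$
H_j=w\tilde x_j^TV_0^{-1}\tilde x_j,\qquad e=V(\gamma)^{-1}y,\qquad e_+=\tilde V(\gamma^+)^{-1}\tilde\varepsilon,\qquad e_0=V_0^{-1}\tilde\varepsilon.
$$
When $\gamma=\widehat\gamma$, we have $X(\widehat\beta-\theta)=\varepsilon-e$.

*Variances below $w$.* The vector $e_+$ lies in the range of $P$. Therefore
$$
y^TV(\gamma)^{-1}y=2y^Te_+-e_+^TV(\gamma)e_++(e-e_+)^TV(\gamma)(e-e_+)\ge Q(\gamma^+)+\|e-e_+\|^2.
$$
Convexity and the matrix inequality $\tilde V(\gamma^+)\ge V_0$ give
$$
\log\det V(\gamma)\ge\log\det\tilde V(\gamma)\ge\log\det\tilde V(\gamma^+)-\sum_{v_j<1}H_j\log(1/v_j).
$$
Since $4(\nu\omega-\rho)>118$, Result 2(c) yields
$$
\ell(\gamma)+\tfrac12\|\varepsilon\|^2-\sum_{v_j<1}h(v_j)+\tfrac12\|e-e_+\|^2\le\tfrac12\|\varepsilon-\tilde\varepsilon\|^2+\tilde\ell(\gamma^+)+\frac1{118}\sum_jH_j^2. \tag{19}
$$

*Variances above $w$.* Let $t=0.9$ and $\bar\gamma=t\gamma^++(1-t)\gamma^0$. From $Q(\gamma)=\max_z\{2\tilde\varepsilon^Tz-z^T\tilde V(\gamma)z\}$ and $\tilde V\ge I$,
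$$
Q(\bar\gamma)\le tQ(\gamma^+)+(1-t)Q(\gamma^0)-t(1-t)\|e_+-e_0\|^2.
$$
Comparing $\bar\gamma$ with the weighted geometric mean of $\gamma^+$ and $\gamma^0$,
$$
\log\det\tilde V(\bar\gamma)\le t\log\det\tilde V(\gamma^+)+(1-t)\log\det V_0+\sum_j\log\frac{tv_j^++1-t}{(v_j^+)^t}.
$$
Differentiation shows that the $j$th summand is at most $2(1-t)h_1(v_j^+)$.

Let $\mathcal G(w)$ be the variable of Result 4 with $B=\sqrt w\,V_0^{-1/2}\tilde X$ and $\xi=V_0^{-1/2}\tilde\varepsilon$. The integral in that result equals $\exp[\tilde\ell\{w(1+\delta)\}-\tilde\ell(\gamma^0)]$. Hence
$$
\tilde\ell(\bar\gamma)\le\tilde\ell(\gamma^0)+\mathcal G(w)+24\sum_jh_1(v_j^+).
$$
Combine the last three displays and divide by $t$. Since $24.1/0.9<\nu\omega$, Result 2(b) gives
$$
\tilde\ell(\gamma^+)-\sum_jh(v_j^+)+\tfrac1{20}\|e_+-e_0\|^2\le\tilde\ell(\gamma^0)+\tfrac{10}9\mathcal G(w). \tag{20}
$$

*Combination.* By the Cauchy-Schwarz inequality,
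$$
\tfrac1{124}\|\varepsilon-e\|^2\le\tfrac12\|\varepsilon-\tilde\varepsilon\|^2+\tfrac1{100}\|\tilde\varepsilon-e_0\|^2+\tfrac1{20}\|e_0-e_+\|^2+\tfrac12\|e_+-e\|^2.
$$
With (19) and (20), this shows that for all $\gamma$ and $w$,
$$
\tfrac1{124}\|\varepsilon-e\|^2+\ell(\gamma)+\tfrac12\|\varepsilon\|^2-\sum_jh(\gamma_j/w)\le\|\varepsilon-\tilde\varepsilon\|^2+T(w), \tag{21}
$$
where
$$
T(w)=\tilde\ell(\gamma^0)+\tfrac{10}9\mathcal G(w)+\tfrac1{118}\sum_jH_j^2+\tfrac1{100}\|\tilde\varepsilon-e_0\|^2
$$
does not depend on $\gamma$.

Let $\lambda_i\in[0,1)$ be the eigenvalues of $I-V_0^{-1}=BB^T$, and put $W=\sum_i\lambda_i^2$. The $H_j$ are the diagonal entries of $B^TB$, so $\sum_jH_j^2\le W$. Diagonalizing and using the series in (8),
$$
T(w)\le\sum_i(\tfrac12\lambda_i+\tfrac1{100}\lambda_i^2)(Z_i^2-1)+\tfrac{10}9\mathcal G(w)-0.2315\,W,
$$
with the $Z_i$ independent standard Normal. Now $Ee^{u(Z^2-1)}\le e^{2u^2}$ for $0\le u\le\frac14$. Also $Ee^{\mathcal G/45}\le e^{0.19W/45}$, by Result 4 and Jensen's inequality. The Cauchy-Schwarz inequality then gives
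$$
Ee^{T(w)/100}\le\exp\{(0.000105+0.002112-0.002315)W\}\le1. \tag{22}
$$

### D.3 Completion of the proof

Put $w_i=w_Ae^{i/p}$ for $i\in\mathbb Z$, and $T_*=\sup_i\{T(w_i)-\kappa(w_i)\}$. By (22),
$$
Ee^{T_*/100}\le\sum_ie^{-\kappa(w_i)/100}\le Cp. \tag{23}
$$
Choose $i$ with $w_i\le\widehat w<w_{i+1}$. The bound $vh'(v)\le\nu/2$ and the Lipschitz property of $\kappa$ give $\mathcal L(\widehat\gamma,w_i)\ge\mathcal L(\widehat\gamma,\widehat w)-(\nu+1)/2$. Thus (21) implies
$$
\tfrac1{124}\|X(\widehat\beta-\theta)\|^2\le-\{\mathcal L(\widehat\gamma,\widehat w)+\tfrac12\|\varepsilon\|^2\}+\|\varepsilon-\tilde\varepsilon\|^2+T_*+\tfrac12(\nu+1). \tag{24}
$$

To bound the maximum from below, take $w=s/p$ and $\gamma_j=w+\theta_j^2$. Then
$$
y^TV(\gamma)^{-1}y=\min_\beta\Big\{\|y-X\beta\|^2+\sum_j\beta_j^2/\gamma_j\Big\}\le\|\varepsilon\|^2+s.
$$
Hadamard's inequality and the bound on the column norms give $\log\det V(\gamma)\le\sum_j\log(1+\gamma_j)\le s+\sum_j\log(1+\theta_j^2)$. By Result 2(b), $h(\gamma_j/w)\le\frac\nu2\log(1+p\theta_j^2/s)$. Hence
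$$
\mathcal L(\widehat\gamma,\widehat w)+\tfrac12\|\varepsilon\|^2\ge-C\mathcal R,\qquad \mathcal R=s\log(ep/s)+\sum_j\log(1+\theta_j^2).
$$
The variable $\|\varepsilon-\tilde\varepsilon\|^2$ is chi-squared with at most $s$ degrees of freedom, and $\mathcal R\ge\max\{s,\log(ep)\}$. So (23), (24) and Markov's inequality give
$$
P_{X\theta}\{\|X(\widehat\beta-\theta)\|^2>C(\mathcal R+x)\}\le e^{-x},\qquad x>0. \tag{25}
$$

Finally, let the mean of $y$ be an arbitrary vector $f$. For any event $\mathcal E$, the Cauchy-Schwarz inequality applied to the likelihood ratio gives
$$
P_f(\mathcal E)\le\exp(\tfrac12\|f-X\theta\|^2)\,P_{X\theta}(\mathcal E)^{1/2}.
$$
Apply this to (25) with $x$ replaced by $2x+\|f-X\theta\|^2$. The triangle inequality completes the proof. ∎
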